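# BEAGLE: A Quasi-Polynomial Approximation Scheme for Gateways in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic moves at random through a road network, from some sources to some targets. Which $k$ junctions intercept the most of it? Tong et al. call such nodes *gateways*, and their BASSET algorithms attain a $1-1/e$ fraction of the optimum. We show that on planar graphs, and on all graphs that exclude a fixed minor, one can come arbitrarily close to the optimum in quasi-polynomial time.

There are three contributions. (a) We prove a separator theorem for the Green's function of a directed Markov chain on a $K_h$-minor-free graph. (b) On such graphs we give a deterministic $(1-\varepsilon)$-approximation in time $\exp((h\log n/\varepsilon)^{O(1)})$ times a polynomial in the input length. It allows arbitrary edge weights, node costs and restart probabilities, and it extends to capacity-constrained assortment optimization under Markov chain choice. (c) We show that, with the restart probability in the input, the problem is APX-hard on every subgraph-closed class in which clique minors of all sizes can be constructed in polynomial time.

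**Keywords:** Gateway, Random Walk, Excluded Minor, Approximation Scheme.

## 1 Introduction

When can we find gateways that are almost as good as the best ones? The question arises in several settings:

1. In graph mining, we want the $k$ nodes that account for most of the proximity from a source to a target [1].
2. In transportation and security, we place facilities or sensors to intercept travelers who follow a Markov chain [2,3,4].
3. In retail, we offer a few products to customers who move between substitutes until they find one in stock [5,7].

The standard guarantee is $1-1/e$ for the first two problems and $1/2-\varepsilon$ for the third. We know of no better guarantee even for planar graphs, although road networks are a principal application.

The obstacle is that the objective is not local. Baker's technique [9] applies if the walks are short. But walks from a source to a distant target are long whatever the restart probability, and any two gateways may intercept the same walk. The matrix of interactions is therefore dense even on a planar graph. We show that it can still be split recursively. Our contributions are:

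- A separator theorem for this dense matrix on minor-free graphs (Theorem 2).
- BEAGLE, a quasi-polynomial approximation scheme for all three problems on minor-free graphs (Theorem 1 and Corollaries 1 and 2). It needs no assumption on reversibility, degrees, weights or walk lengths.
- A converse, under a constructibility condition, showing that the excluded minor is needed (Theorem 3). Bounded degree and small separators are not enough.

The results are theoretical: the exponent in the running time is large, and we do not obtain a polynomial-time scheme.

Section 2 defines the problems and Section 3 recasts the score as a packing problem. Section 4 presents BEAGLE. Section 5 gives its applications and limits. Sections 6 and 7 discuss related work and conclude.

## 2 Problem Definitions

**Table 1.** Symbols

| Symbol | Meaning |
|---|---|
| $V$, $n$ | the nodes and their number ($n\ge2$) |
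| $\mathbf P(x,u)$ | weight of a step from $u$ to $x$ |
| $\mathbf Q$ | the Green's function $(\mathbf I-\mathbf P)^{-1}=\sum_{j\ge0}\mathbf P^j$ |
| $G$ | the undirected graph underlying $\mathbf P$ |
| $\mathcal U$, $a(u)$, $k$ | eligible nodes, their costs, and the budget |
| $\mathbf Q'$ | transpose of $\mathbf Q$ |
| $\lVert\mathbf y\rVert$ | sum of the entries of $\mathbf y\ge0$ |
| $\mathbf y_{\mathcal A}$ | $\mathbf y$ with all entries outside $\mathcal A$ set to zero |

Throughout, $\mathbf P$ is a nonnegative matrix with spectral radius below 1. All input numbers are nonnegative rationals, and vector inequalities are entrywise. Distinct nodes $x,u$ are adjacent in $G$ if $\mathbf P(x,u)+\mathbf P(u,x)>0$. The *cost* of a vector is the total cost of its support.

The weight of a walk is the product of the weights of its steps. Given source weights $\mathbf s$ and target weights $\mathbf t$, let $g(\mathcal I)$ be the sum of $\mathbf s(\text{start})\cdot\text{weight}\cdot\mathbf t(\text{end})$ over all walks that visit $\mathcal I$.

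*Problem 1.* **(Gateway)**

**Given:** $\mathbf P,\mathbf s,\mathbf t,\mathcal U,a$ and $k$.

**Find:** a set $\mathcal I\subseteq\mathcal U$ of cost at most $k$ that maximizes $g(\mathcal I)$.

This contains Pair-Gateway and Group-Gateway from [1]. Take $\mathbf P=c\mathbf A$, where $\mathbf A$ is the column-normalized adjacency matrix and $1-c$ is the restart probability. Let $\mathbf s,\mathbf t$ be the indicators of the source and target groups, and let every other node be eligible at unit cost. Turning $\mathcal I$ into sinks removes exactly the source–target walks that visit $\mathcal I$, so the gateway-ness score of [1] is $(1-c)g(\mathcal I)$.

*Problem 2.* **(Green Packing)**

**Given:** $\mathbf P,\mathcal U,a,k$, profits $\mathbf p$ and capacities $\mathbf b$.

**Find:** a vector $\mathbf z\ge0$, supported in $\mathcal U$ and of cost at most $k$, that maximizes $\mathbf p'\mathbf z$ subject to $\mathbf Q\mathbf z\le\mathbf b$.

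## 3 Gateway-ness as a Packing Problem

### 3.1 A Linear Program for the Score

Tong et al. express the score through the inverse of a submatrix of $\mathbf Q$. We use instead the classical variational description of a hitting probability.

**Lemma 1.** *Let $\mathbf b=\mathbf Q\mathbf s$ and $\mathbf p=\mathbf Q'\mathbf t$. Then*
$$g(\mathcal I)=\max\{\mathbf p'\mathbf z:\ \mathbf z\ge0,\ \operatorname{supp}\mathbf z\subseteq\mathcal I,\ \mathbf Q\mathbf z\le\mathbf b\}.$$

**Proof:** For $u\in\mathcal I$, let $\mathbf z^{\mathcal I}(u)$ be the $\mathbf s$-weighted total of the walks that end at $u$ and meet $\mathcal I$ only at their last position. Set $\mathbf z^{\mathcal I}=0$ elsewhere.

Cutting each walk at its first visit to $\mathcal I$ shows that $(\mathbf Q\mathbf z^{\mathcal I})(x)$ is the $\mathbf s$-weighted total of the walks that visit $\mathcal I$ and end at $x$. Hence $\mathbf Q\mathbf z^{\mathcal I}\le\mathbf b$, with equality on $\mathcal I$, and $\mathbf p'\mathbf z^{\mathcal I}=g(\mathcal I)$.

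Cutting at the last visit similarly gives a vector $\mathbf f\ge0$, supported in $\mathcal I$, with $\mathbf Q'\mathbf f=\mathbf p$ on $\mathcal I$. So every feasible $\mathbf z$ satisfies
$$\mathbf p'\mathbf z=\mathbf f'\mathbf Q\mathbf z\le\mathbf f'\mathbf b=\mathbf f'\mathbf Q\mathbf z^{\mathcal I}=\mathbf p'\mathbf z^{\mathcal I}.\qquad\square$$

It therefore suffices to solve Problem 2. Remove from $\mathcal U$ all nodes with $\mathbf p(u)=0$ or $a(u)>k$. We may assume that some node remains, and we call the remaining nodes *candidates*. Put
$$\mathbf w_u=\mathbf Q(:,u)/\mathbf p(u),\qquad \mathbf y(u)=\mathbf p(u)\mathbf z(u),\qquad \mathbf W\mathbf y=\sum_{u\in\mathcal U}\mathbf y(u)\mathbf w_u .$$
We must now maximize $\lVert\mathbf y\rVert$ subject to $\mathbf W\mathbf y\le\mathbf b$ and the budget. We call $\mathbf W\mathbf y$ the *load* of $\mathbf y$.

### 3.2 Regions of Dominance

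The graph enters only through the following form of the maximum principle.

**Lemma 2.** *Let $u\in\mathcal U$, and let $\boldsymbol\phi$ be a nonnegative combination of columns of $\mathbf Q$. If the set $\{x:\mathbf w_u(x)>\boldsymbol\phi(x)\}$ is nonempty, then it contains $u$ and is connected in $G$.*

**Proof:** Let $\boldsymbol\psi=\mathbf w_u-\boldsymbol\phi$. Since $(\mathbf I-\mathbf P)\mathbf Q=\mathbf I$, we have $\boldsymbol\psi(x)\le(\mathbf P\boldsymbol\psi)(x)$ for $x\ne u$.

Suppose that a component $\mathcal X$ of $\{\boldsymbol\psi>0\}$ misses $u$. Neighbors of $\mathcal X$ outside $\mathcal X$ have $\boldsymbol\psi\le0$. So on $\mathcal X$ we have $\boldsymbol\psi\le\mathbf P(\mathcal X,\mathcal X)\boldsymbol\psi$, and hence $\boldsymbol\psi\le\mathbf P(\mathcal X,\mathcal X)^j\boldsymbol\psi$ for every $j$. The right side tends to zero, a contradiction. □

## 4 BEAGLE: An Approximation Scheme

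**Theorem 1. Main Theorem.** *Given $h\ge2$, $0<\varepsilon\le1/2$ and an instance of Problem 1 or 2 whose graph $G$ has no $K_h$ minor, a deterministic algorithm finds a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $\exp((h\log n/\varepsilon)^{O(1)})$ times a polynomial in the input length.*

The budget is respected exactly. The time remains quasi-polynomial when $h$ and $1/\varepsilon$ are polylogarithmic in $n$.

### 4.1 Computational Challenges

We would like to cut an optimal solution into two parts, divide the capacity of every node between them, and recurse. There are two difficulties. Both parts may load every node, so there appear to be exponentially many divisions to try. Also, the optimal solution is unknown.

Theorem 2 addresses the first difficulty. After a small share of the candidates is discarded, every node receives only a bounded load from each candidate in one of the two parts. Sums of bounded terms can be learned with few guesses, which addresses the second difficulty in Section 4.2.

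Let $\beta=1/(12h^2)$. Fix $\eta\le\beta/2$ with $1/\eta$ a positive integer, and set
$$\Lambda=\frac{2\lceil\log_2(n+1)\rceil}{\beta\eta},\qquad K=14h^4\Lambda^2 .$$

**Theorem 2. Core Theorem.** *Let $G$ have no $K_h$ minor. Let $\mu$ be a probability distribution on $\mathcal U$, and let $\boldsymbol\tau\ge0$ assign a threshold to each node. Suppose that for every node $x$ the set $\mathcal D_x=\{u:\mathbf w_u(x)>\boldsymbol\tau(x)\}$ has $\mu(\mathcal D_x)\le2/K$. Then in polynomial time we can find partitions $\mathcal U=\mathcal A\cup\mathcal B\cup\mathcal C$ and $V=V_A\cup V_B$ such that:*

*P1. $\mu(\mathcal C)\le\eta$.*

*P2. $\mu(\mathcal B)\le1-\beta$, and either $\mu(\mathcal A)\le1-\beta$ or $|\mathcal A|=1$.*

*P3. $\mathbf w_u(x)\le K\boldsymbol\tau(x)$ whenever $(u,x)\in(\mathcal A\times V_B)\cup(\mathcal B\times V_A)$.*

**Proof:** Let $\mathcal R_u=\{x:\mathbf w_u(x)>K\boldsymbol\tau(x)\}$. Let $\Gamma$ be the graph on the candidates with $\mathcal R_u\neq\emptyset$, in which two candidates are adjacent if their sets intersect. Paths in $\Gamma$ are simple and may consist of a single candidate.

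Consider the following flow program, with a variable $f(\pi)\ge0$ for each path $\pi$ of $\Gamma$:
$$\max\sum_\pi f(\pi)\quad\text{s.t.}\quad \sum_{\pi\text{ from }u\text{ to }u'}f(\pi)\le\mu(u)\mu(u')\ \ \forall u,u',\qquad \sum_{\pi\ni v}f(\pi)\le\Lambda\mu(v)\ \ \forall v. \tag{1}$$

*Step 1: the value of (1) is at most $1-4\beta$.* Suppose that a feasible $f$ has larger value. We construct a $K_h$ minor in $G$.

Let $F$ be $K_h$ with each edge replaced by a path of three edges. It has $E\le3h^2/2$ edges, which we orient arbitrarily. Give each vertex $i$ of $F$ an independent candidate $u_i\sim\mu$. Then, independently for each edge $e=(i,j)$, choose a path $\pi_e$ from $u_i$ to $u_j$, taking $\pi$ with probability $f(\pi)/(\mu(u_i)\mu(u_j))$. With the remaining probability, $e$ *fails* and $\pi_e$ is empty.

Thus $\Pr[\pi_e=\pi]=f(\pi)$. It follows that $e$ fails with probability less than $4\beta$, that $\Pr[v\in\pi_e]\le\Lambda\mu(v)$, and that $\mathbb E|\pi_e|\le\Lambda$.

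Let $L_e$ list, with multiplicity, the candidates on all paths $\pi_{e'}$ such that $e'$ shares no endpoint with $e$. Put $\boldsymbol\phi_e=\sum_{v\in L_e}\mathbf w_v$. This vector is independent of $\pi_e$.

For a fixed node $x$, the list $L_e$ meets $\mathcal D_x$ with probability at most $2E\Lambda/K$. By Markov's inequality, it has more than $K$ entries with probability at most $E\Lambda/K$. If neither event occurs, then $\boldsymbol\phi_e(x)\le K\boldsymbol\tau(x)$. Hence
$$\Pr[\boldsymbol\phi_e(x)>K\boldsymbol\tau(x)]\le3E\Lambda/K. \tag{2}$$

For every path $(v_1,\dots,v_q)$ of $\Gamma$, fix in advance *witnesses* $x_l\in\mathcal R_{v_l}\cap\mathcal R_{v_{l+1}}$ for $l<q$, and $x_q\in\mathcal R_{v_q}$. Call a witness $x$ of $\pi_e$ *bad* if $\boldsymbol\phi_e(x)>K\boldsymbol\tau(x)$. By (2) and independence, the expected number of bad witnesses over all edges is at most $3E^2\Lambda^2/K<1/2$. Some edge fails with probability less than $4\beta E\le1/2$. We may therefore fix an outcome with no failure and no bad witness.

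Define
$$\mathcal Z_e=\bigcup_{v\in\pi_e}\{x:\mathbf w_v(x)>\boldsymbol\phi_e(x)\}.$$
Each set in this union contains a witness, so by Lemma 2 it is connected and contains $v$. Consecutive sets share a witness. Thus $\mathcal Z_e$ is connected and contains $u_i$ and $u_j$.

If $e$ and $e'$ share no endpoint, then $\mathcal Z_e\cap\mathcal Z_{e'}=\emptyset$. Otherwise some node $x$ and some $v\in\pi_e$, $v'\in\pi_{e'}$ would satisfy
$$\mathbf w_v(x)>\boldsymbol\phi_e(x)\ge\mathbf w_{v'}(x)>\boldsymbol\phi_{e'}(x)\ge\mathbf w_v(x).$$

For each original vertex $i$ of $K_h$, let $\mathcal Y_i$ be the union of $\mathcal Z_e$ over the edges of $F$ at $i$. These $h$ sets are connected and pairwise disjoint. Let $e$ be the middle edge of the path that replaces $ij$. Then $\mathcal Z_e$ meets $\mathcal Y_i$ and $\mathcal Y_j$. It avoids all other sets $\mathcal Y_l$ and the sets of all other middle edges. Taking a shortest $\mathcal Y_i$–$\mathcal Y_j$ path inside each such $\mathcal Z_e$ gives a $K_h$ minor, a contradiction.

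*Step 2: lengths.* Given lengths $\lambda(v)\ge0$, the length of a path is the sum of $\lambda$ over all its candidates, endpoints included. Let $d(u,u')$ be the minimum of 1 and the shortest length of a path from $u$ to $u'$ in $\Gamma$. It equals 1 if there is no such path. The dual of (1) is to minimize
$$\Lambda\sum_v\mu(v)\lambda(v)+1-\mathbb E\,d(u,u'),$$
where $u,u'\sim\mu$ are independent. It is solvable in polynomial time, since shortest paths separate its constraints. By Step 1, an optimal $\lambda$ satisfies
$$\mathbb E\,d(u,u')\ge4\beta,\qquad\sum_v\mu(v)\lambda(v)\le1/\Lambda. \tag{3}$$

*Step 3: region growing.* Repeat the following until $\Gamma$ is exhausted. Pick a remaining candidate $v$. Let $\delta(u)$ be the shortest length of a path from $v$ to $u$ in the remaining graph. For reachable $u$, let $J_u=[\delta(u)-\lambda(u),\delta(u))$.

For $0\le r<\beta$, the *ball* is $\{u:\delta(u)\le r\}$ and the *shell* is $\{u:r\in J_u\}$. Their union contains $v$ and every remaining neighbor of the ball. The function
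$$\operatorname{vol}(r)=\frac1{n\Lambda}+\sum_u\mu(u)\,\bigl|J_u\cap[0,r]\bigr|$$
has right derivative $\mu(\text{shell})$. By (3), it grows by a factor of at most $n+1$ on $[0,\beta]$. Hence some $r<\beta$ satisfies
$$\mu(\text{shell})\le\frac{\log_2(n+1)}{\beta}\Bigl(\frac1{n\Lambda}+\sum_{u\in\text{ball}\cup\text{shell}}\mu(u)\lambda(u)\Bigr).$$
There are only $O(n)$ distinct ball–shell pairs, so we can find such an $r$. Put the shell into $\mathcal C$, record the ball, and remove both.

Summing over at most $n$ rounds gives $\mu(\mathcal C)\le2\log_2(n+1)/(\beta\Lambda)\le\eta$. This is P1.

Any two candidates in a recorded ball have $d\le2\beta$. So (3) gives $4\beta\le2\beta+2(1-\mu(\text{ball}))$, that is, $\mu(\text{ball})\le1-\beta$.

*Step 4: grouping.* The *pieces* are the recorded balls and the singletons $\{u\}$ with $\mathcal R_u=\emptyset$. They partition $\mathcal U\setminus\mathcal C$. If some piece has measure at least $\beta$, let $\mathcal A$ be that piece. Otherwise add pieces to $\mathcal A$ until $\beta\le\mu(\mathcal A)<2\beta$. Let $\mathcal B$ be the union of the other pieces. Then P2 holds.

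Finally, set $V_A=\bigcup_{u\in\mathcal A}\mathcal R_u$ and $V_B=V\setminus V_A$. Candidates in different pieces have disjoint sets $\mathcal R_u$, which gives P3. □

### 4.2 Dividing the Capacities

**SPLIT Algorithm.** Algorithm 1 lists possible divisions of $\mathbf b$ for an unknown solution of value $m$. It keeps a guess $\mu$ for the normalized solution and branches over the ways in which that guess may be wrong. A *test* is a function from $\mathcal U$ to $[0,1]$.

---
**Algorithm 1.** SPLIT$(\mathbf b,m)$, for $m>0$

Set $\boldsymbol\tau=K\mathbf b/m$, $\alpha=\eta/K^2$ and $T=2\lceil\log_2 n\rceil/\alpha^2$. Explore a tree of distributions to depth $T$, starting from the uniform distribution on $\mathcal U$. At each distribution $\mu$:

1. If $\mu(\mathcal D_x)>2/K$ for some $x$, take $1-\mathbf 1_{\mathcal D_x}$, for one such $x$, as the only test. Go to step 5.
2. Apply Theorem 2. The *far side* of a node $x$ is $\mathcal B$ if $x\in V_A$, and $\mathcal A$ if $x\in V_B$.
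3. Let $\gamma_x(u)=m\,\mathbf w_u(x)/(K^2\mathbf b(x))$ if $u$ is on the far side of $x$ and $\mathbf b(x)>0$. Otherwise let $\gamma_x(u)=0$. The tests are $\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B},\mathbf 1_{\mathcal C}$ and all $\gamma_x$ and $1-\gamma_x$.
4. Let $\theta(x)$ be $\min\{1,K^2\,\mathbb E_\mu\gamma_x\}$, rounded down to a multiple of $\eta$. Give the fraction $(\theta(x)+2\eta)/(1+4\eta)$ of $\mathbf b(x)$ to the far side of $x$, and the rest to the other side. Output the resulting pair $(\mathbf b_A,\mathbf b_B)$.
5. For each test $\gamma$, create a child $\mu^+$ with $\mu^+(u)\propto\mu(u)(1+\alpha\gamma(u))$.

---

By P3, each $\gamma_x$ takes values in $[0,1]$. There are at most $(2n+4)^T$ outputs. Each satisfies $\mathbf b_A,\mathbf b_B\ge0$ and $\mathbf b_A+\mathbf b_B=\mathbf b$.

**Lemma 3. Effectiveness of SPLIT.** *Let $\mathbf y\ge0$ satisfy $\lVert\mathbf y\rVert=m$ and $\mathbf W\mathbf y\le\mathbf b$. Then there are an output $(\mathbf b_A,\mathbf b_B)$ and disjoint sets $\mathcal A,\mathcal B\subseteq\mathcal U$ such that:*

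*(a) $\lVert\mathbf y_{\mathcal A}\rVert+\lVert\mathbf y_{\mathcal B}\rVert\ge(1-2\eta)m$;*

*(b) $\lVert\mathbf y_{\mathcal B}\rVert\le(1-\beta/2)m$, and either $\lVert\mathbf y_{\mathcal A}\rVert\le(1-\beta/2)m$ or $|\mathcal A|=1$;*

*(c) $\mathbf W\mathbf y_{\mathcal A}\le(1+4\eta)\mathbf b_A$ and $\mathbf W\mathbf y_{\mathcal B}\le(1+4\eta)\mathbf b_B$.*

**Proof:** Let $\nu=\mathbf y/m$. Say that a test $\gamma$ *refutes* $\mu$ if $\mathbb E_\nu\gamma>\mathbb E_\mu\gamma+\alpha$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, the child of a refuting test satisfies
$$\mathrm{KL}(\nu\|\mu^+)-\mathrm{KL}(\nu\|\mu)=\ln(1+\alpha\mathbb E_\mu\gamma)-\mathbb E_\nu\ln(1+\alpha\gamma)<-\alpha^2/2 .$$
The divergence is nonnegative, and at the root it is at most $\ln n$. Following refuting tests therefore leads, within depth $T$, to a distribution $\mu$ that none of its tests refutes.

Since $\mathbf W\mathbf y\le\mathbf b$, Markov's inequality gives $\nu(\mathcal D_x)\le1/K$ for all $x$. A test from step 1 would therefore refute $\mu$. So steps 2–4 were executed at $\mu$. The three indicator tests, with P1, P2 and $\alpha\le\eta\le\beta/2$, give (a) and (b).

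For (c), fix a node $x$. If $\mathbf b(x)=0$, both loads vanish at $x$. Otherwise the far side places load $t\,\mathbf b(x)$ on $x$, where $t=K^2\mathbb E_\nu\gamma_x\in[0,1]$. The tests $\gamma_x$ and $1-\gamma_x$ give $|t-K^2\mathbb E_\mu\gamma_x|\le\eta$, so $|t-\theta(x)|\le2\eta$.

The far side's load is thus at most $(\theta(x)+2\eta)\mathbf b(x)$. The other side's load is at most $(1-t)\mathbf b(x)\le(1-\theta(x)+2\eta)\mathbf b(x)$. These bounds are $1+4\eta$ times the shares assigned in step 4. □

### 4.3 BEAGLE for Problem 2

**BEAGLE Algorithm.** Algorithm 2 looks for a cheap solution of value roughly $m$, using recursion depth $j$.

---
**Algorithm 2.** BEAGLE$(\mathbf b,m,j)$

1. If $m=0$, return the zero vector.
2. For each candidate $u$ with $m\mathbf w_u\le\mathbf b$, record the vector whose only nonzero entry is $m$, at $u$.
3. If $j\ge1$, consider every output $(\mathbf b_A,\mathbf b_B)$ of SPLIT$(\mathbf b,m)$ and all $m_A,m_B\in\{0,\eta m,2\eta m,\dots,m\}$ with $m_A+m_B\ge(1-8\eta)m$. If BEAGLE$(\mathbf b_A,m_A,j-1)$ and BEAGLE$(\mathbf b_B,m_B,j-1)$ both succeed, record the sum of their results.
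4. Return a cheapest recorded vector, or fail if there is none.

---

**Analysis of BEAGLE.** Call $\mathbf y\ge0$ *$j$-regular* if each of its nonzero entries is at least $(1-\beta/2)^j\lVert\mathbf y\rVert$.

**Lemma 4. Effectiveness of BEAGLE.** *Any vector returned by BEAGLE$(\mathbf b,m,j)$ has load at most $\mathbf b$ and value at least $(1-8\eta)^jm$. If some $j$-regular $\mathbf y$ has $\mathbf W\mathbf y\le\mathbf b$ and $\lVert\mathbf y\rVert\ge m$, then the call succeeds and its result costs no more than $\mathbf y$.*

**Proof:** The first claim follows by induction on $j$, because $\mathbf b_A+\mathbf b_B=\mathbf b$.

We also prove the second by induction. We may assume $m>0$ and scale $\mathbf y$ so that $\lVert\mathbf y\rVert=m$. If $\mathbf y$ has one nonzero entry, step 2 records it. Otherwise regularity forces $j\ge1$, and we apply Lemma 3.

The vectors $\mathbf y_{\mathcal A}/(1+4\eta)$ and $\mathbf y_{\mathcal B}/(1+4\eta)$ are $(j-1)$-regular by (b). Their loads are at most $\mathbf b_A$ and $\mathbf b_B$ by (c). Round their values down to multiples $m_A,m_B$ of $\eta m$. By (a),
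$$m_A+m_B\ge\frac{1-2\eta}{1+4\eta}\,m-2\eta m\ge(1-8\eta)m,$$
so step 3 tries this choice. By induction both calls succeed, at costs no larger than those of $\mathbf y_{\mathcal A}$ and $\mathbf y_{\mathcal B}$. Since $\mathcal A$ and $\mathcal B$ are disjoint, the sum of the results costs no more than $\mathbf y$. □

**Lemma 5. Efficiency of BEAGLE.** *Let $D=\lceil(2/\beta)\ln(n/\varepsilon)\rceil$ and $\eta=1/\lceil8D/\varepsilon\rceil$. Then BEAGLE$(\mathbf b,m,D)$ runs in time $\exp((h\log n/\varepsilon)^{O(1)})$ times a polynomial in the input length.*

**Proof:** This choice satisfies $\eta\le\beta/2$. The parameters $D,1/\eta,\Lambda,K,1/\alpha$ and $T$ are all polynomial in $h\log n/\varepsilon$. The recursion has depth $D$ and branching at most $2(1/\eta+1)^2(2n+4)^T$.

All arithmetic is rational. In each recursive call, every capacity and the target value are multiplied by numbers with $O(\log(1/\eta))$ bits. Each distribution in SPLIT is a normalized product of at most $T$ update factors. So all bit lengths are polynomial in the input length, $D$ and $T$. □

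**Proof of Theorem 1:** Use the parameters of Lemma 5. Let $m_0$ be the best value attainable with a single candidate, which is easy to compute. Each entry of a feasible vector is feasible on its own, so $m_0\le\mathrm{OPT}\le nm_0$. If $m_0=0$, return zero.

Otherwise run BEAGLE$(\mathbf b,m,D)$ for every multiple $m$ of $\varepsilon m_0$ up to $nm_0$. Return the most valuable result of cost at most $k$.

Take an optimal vector and delete its entries below $\varepsilon\,\mathrm{OPT}/n$. The remaining vector $\mathbf y$ has value at least $(1-\varepsilon)\mathrm{OPT}$. It is $D$-regular because $(1-\beta/2)^D\le\varepsilon/n$. One of the values tried satisfies $(1-2\varepsilon)\mathrm{OPT}\le m\le\lVert\mathbf y\rVert$. By Lemma 4, that call returns a feasible vector of value at least
$$(1-8\eta)^Dm\ge(1-\varepsilon)(1-2\varepsilon)\mathrm{OPT}\ge(1-3\varepsilon)\mathrm{OPT}.$$
Replacing $\varepsilon$ by $\varepsilon/3$ settles Problem 2. For Problem 1, return the support of the solution and apply Lemma 1. □

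## 5 Applications and Limits

### 5.1 Applications

**Corollary 1.** *On $K_h$-minor-free graphs, Pair-Gateway, Group-Gateway and budgeted node interdiction of a single Markovian evader can be approximated within $1-\varepsilon$ in the time of Theorem 1.*

**Proof:** The first two are instances of Problem 1. For the evader [3,4], let $\mathbf P$ be the transition matrix on the non-target states from which the target is reachable. Its spectral radius is below 1. Let $\mathbf s$ be the starting distribution, and let $\mathbf t(u)$ be the probability of stepping from $u$ to the target. Then the probability that the evader does not arrive undetected is $g(\mathcal I)$ plus a nonnegative constant. □

Adding a node raises the size of the largest clique minor by at most one. So a single source and a single target may be joined to arbitrary nodes of a minor-free network.

In the Markov chain choice model [5], a customer starts at product $u$ with probability $\mathbf s(u)$. If $u$ is offered, she buys it at price $\mathbf p(u)$. Otherwise she moves to product $x$ with probability $\mathbf P(x,u)$, or leaves with the remaining probability. As usual, $\mathbf P$ has spectral radius below 1. The task is to offer a set of total size $\sum_u a(u)\le k$ that maximizes the expected revenue.

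**Corollary 2.** *If the substitution graph $G$ is $K_h$-minor-free, this assortment problem can be approximated within $1-\varepsilon$ in the time of Theorem 1.*

**Proof:** Solve Problem 2 with the prices as profits and $\mathbf b=\mathbf Q\mathbf s$. Offering $\mathcal I$ earns $\mathbf p'\mathbf z^{\mathcal I}$, where $\mathbf z^{\mathcal I}$ is the feasible vector from the proof of Lemma 1. So the packing optimum is at least the optimal revenue.

Conversely, let $\mathbf z$ be feasible with support $\mathcal I$. By linear programming, compute the optimal stopping value $\mathbf v$, which satisfies $\mathbf v=\max(\mathbf p,\mathbf P'\mathbf v)$ on $\mathcal I$ and $\mathbf v=\mathbf P'\mathbf v$ elsewhere. Offering $\{u\in\mathcal I:\mathbf v(u)=\mathbf p(u)\}$ earns $\mathbf v'\mathbf s$. With $\mathbf f=(\mathbf I-\mathbf P')\mathbf v\ge0$, we have
$$\mathbf p'\mathbf z\le\mathbf v'\mathbf z=\mathbf f'\mathbf Q\mathbf z\le\mathbf f'\mathbf Q\mathbf s=\mathbf v'\mathbf s.\qquad\square$$

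### 5.2 Limits

A class of graphs has *constructible clique minors* if, given $h$, one can produce in time polynomial in $h$ a member of the class together with a model of a $K_h$ minor in it. One example is the class of two-layer grids $h\times h\times2$: the $i$-th branch set is row $i$ of one layer together with column $i$ of the other. These graphs have bounded degree and separators of size $O(\sqrt n)$.

**Theorem 3.** *(i) For every fixed rational $c\in(0,1)$, Group-Gateway is NP-hard on planar graphs.*

*(ii) There is an absolute constant $\varepsilon_0>0$ with the following property. On every subgraph-closed class with constructible clique minors, approximating Group-Gateway within $1-\varepsilon_0$ is NP-hard when $c$ is part of the input.*

**Proof:** We adapt the reduction of Johnson and Gutfraind [4]. Minimum vertex cover is NP-hard on planar cubic graphs [21]. On general cubic graphs it is NP-hard to approximate within $1+\zeta$, for some absolute constant $\zeta\in(0,1)$ [20].

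Let $H$ be a cubic graph with $N$ vertices. Consider a walk on $H$ that at each vertex moves to a uniformly random neighbor with probability $\rho$, and otherwise stops. Let
$$\Phi_\rho(\mathcal I)=\sum_v\Pr[\text{the walk from }v\text{ visits }\mathcal I].$$
Let $\mathcal X$ be the set of vertices outside $\mathcal I$ that have a neighbor outside $\mathcal I$. Then $\mathcal I\cup\mathcal X$ is a vertex cover. For $|\mathcal I|=k$,
$$\Phi_\rho(\mathcal I)\le k+\rho(N-k)-\tfrac13\rho(1-\rho)|\mathcal X|, \tag{4}$$
with equality if $\mathcal X$ is empty. Indeed, a walk from outside $\mathcal I$ misses $\mathcal I$ if it stops at once, or if it steps to a neighbor outside $\mathcal I$ and then stops.

(i) Replace each edge of $H$ by two opposite arcs. For each vertex $v$, add a source $s_v$, a target $t_v$ and arcs $s_v\to v\to t_v$. All arcs have equal weight, and planarity is preserved. The score is a fixed positive multiple of $\Phi_{3c/4}$. By (4), its optimum tells us whether $H$ has a vertex cover of size $k$.

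(ii) Start from the same digraph. Merge the four arcs entering each vertex $v$ of $H$ through a binary in-tree. Split the four arcs leaving $v$ evenly through a binary out-tree. The underlying graph now has maximum degree three.

A minor of maximum degree three is a topological minor, and a subdivision can be extracted from a minor model in polynomial time. So we can construct a subdivision of this graph that lies in the class. Orient the subdivided arcs as directed paths, and let $n$ be the resulting number of nodes.

For each new node there is a vertex of $H$ that lies on every source–target walk through that node. We may therefore replace any solution by $k$ vertices of $H$ without lowering its score.

For such a set, $g$ equals $\Phi_{3/4}$ when $c=1$. The walk then has expected length at most $5n$, since it consists of an initial path and an expected four further paths. Put $\varepsilon_0=\zeta/64$, with $\zeta$ rational, and $1-c=\varepsilon_0/(5n)$. Then
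$$\Phi_{3/4}-\varepsilon_0N\le g\le\Phi_{3/4}.$$

Try every $k$, and consider the run in which $k$ is the minimum size of a vertex cover. A $(1-\varepsilon_0)$-approximation yields a set with $\Phi_{3/4}(\mathcal I)\ge k+\frac34(N-k)-2\varepsilon_0N$. By (4), $|\mathcal X|\le32\varepsilon_0N$. Since $k\ge N/2$ in a cubic graph, $\mathcal I\cup\mathcal X$ is a vertex cover of size at most $(1+\zeta)k$. □

Every subgraph-closed class either excludes a minor or contains all cliques as minors. In the first case Theorem 1 gives a quasi-polynomial scheme. In the second case, provided the minors are constructible, there is no such scheme unless NP has quasi-polynomial algorithms.

## 6 Related Work

The closest work falls into three groups.

**Intercepting a Markov chain.** Greedy algorithms were analyzed by Berman, Krass and Xu [2], by Gutfraind, Hagberg and Pan [3], and by Tong et al. [1]. Johnson and Gutfraind [4] proved NP-hardness for one evader and solved the budgeted problem exactly on paths and cycles. Mahalanabis and Štefankovič [10] gave an approximation scheme on bounded-treewidth graphs for a related undirected objective, the prediction error of a Gaussian free field.

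For assortments, the linear program used in Corollary 2 is essentially that of Feldman and Topaloglu [6]. Désir et al. [7] proved APX-hardness and constant-factor guarantees for the constrained problem, and Udwani [8] obtained $1/2-\varepsilon$ under a budget.

**Separators.** Turning a low-congestion flow into a clique minor by sampling paths is due to Biswal, Lee and Rao [14]. Matoušek [15], Lee [16], and Korhonen and Lokshtanov [17] developed this method for intersection graphs and excluded induced minors; see also [22]. The twice-subdivided clique appears in [17], and Steps 2 and 3 of Theorem 2 follow Leighton and Rao [18].

In those intersection graphs the connected regions are given in advance. Our sets $\mathcal R_u$ need not be connected. The new step is to build connected, disjoint regions after the paths are sampled, by comparing each potential with the sum of its competitors.

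**Recursive approximation schemes.** Guessing a cheap separator of the optimum goes back to Adamaszek and Wiese [11]. Pilipczuk, van Leeuwen and Wiese [12] used it for packing and covering in planar graphs. Bonnet and Chang [13] recently gave a separator-based quasi-polynomial scheme for weighted independent set in classes that include region intersection graphs over minor-free graphs.

In those packing problems the two sides of a separator do not interact. Here they may interact at every node, and SPLIT must learn that interaction. Its update rule is the standard multiplicative-weights method for imitating a distribution against bounded tests, as in [19].

## 7 Conclusion

On graphs that exclude a fixed minor, gateways can be approximated within any fixed factor below 1 in quasi-polynomial time, for arbitrary directed chains and node costs. On subgraph-closed classes with constructible clique minors, this is impossible unless NP has quasi-polynomial algorithms. The algorithm rests on a separator theorem for Green's functions, whose proof uses the chain only through the maximum principle. Whether a polynomial-time scheme exists, even on planar graphs, remains open.
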